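# 3-D Image Denoising at the Nearly Optimal Rate for Edges of Bounded Total Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge surfaces in three-dimensional (3-D) images cross, branch, and form ridges and pointed tips. We show that the worst-case cost of such structures in denoising is controlled by one number, a bound $K$ on the distributional total mean curvature of the edge set. We consider images with piecewise $C^2$ intensity, observed with sub-Gaussian noise on an $n\times n\times n$ lattice that has a uniformly random sub-pixel offset. For $1\le K\le n$, a polynomial-time procedure that detects no edges and is not given $K$ has mean squared error $O\{(K/n)^{3/2}\log^3 n\}$. Under Gaussian noise this is minimax optimal in both $n$ and $K$, up to the logarithm. For fixed $K$, the power of $n$ is the same as for a single smooth surface. In every dimension $d\ge3$ the optimal exponent is $d/(d-1)$, so three is the last dimension in which singularities cost at most logarithms. The main step is a covering theorem, proved by optimal transport. It also determines, up to logarithms, the metric entropy of the sets cut out by hypersurfaces of bounded total mean curvature.

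*Key Words:* 3-D image denoising, edge structure, jump regression analysis, local smoothing, mean curvature, metric entropy, minimax rate, optimal transport.

## 1 Introduction

The objects in a volume image are often recognized by the places where their boundaries are not smooth, such as the branch points of vessels or the curves along which several tissues meet. These are also the places where local averaging does the most damage. A basic question is how much such structure an image can contain before it becomes harder to denoise than an image with one smooth edge.

Mukherjee and Qiu (2011) made the preservation of 3-D edge structure an explicit goal. Their procedure detects edge pixels, fits a plane, two half-planes or a circular cone to them, and smooths on one side of the fit. They prove consistency away from singular points that these templates cannot represent. They leave open the treatment of crossings and other complicated structures, and the removal of the edge detection step. They also name the underlying obstacle, which is the lack of a mathematical way to measure edge structure.

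Optimal rates are known for more regular edges. With $N=n^d$ random design points, the rate for a $C^2$ boundary is $N^{-2/(d+1)}$, which is $n^{-3/2}$ in 3-D (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995). Convex bodies have the same entropy exponent as $C^2$ boundaries (Dudley 1974, Bronshtein 1976). Kutyniok et al. (2012) obtain nearly optimal 3-D approximations when the edge consists of a fixed number of smooth patches. Imaizumi and Fukumizu (2022) and Kim and Ohn (2026) treat intersections of a fixed number of smoothly bounded sets. Henneuse (2024) allows corners and multiple points in jump detection, and Moeini et al. (2026) fit junction templates to volume data. Total variation methods need no bound on the number of pieces, but their guarantee for edges of bounded area is only of order $n^{-1}$, up to logarithms (Sadhanala et al. 2016).

In this paper we measure the edge set by its total mean curvature, that is, by the norm of the first variation of its area (Allard 1972). A bound on this quantity does not bound the principal curvatures, the genus, or the number of faces and singular points. Such sets are known to be covered almost everywhere by countably many $C^2$ surfaces (Menne 2013), but that statement gives no rate.

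Our main result is quantitative. If a 3-D edge set has total mean curvature at most $K$, where $K\ge1$, then all but a volume $\tau$ of the image can be covered by $O\{K^3\tau^{-1}\log^5(K/\tau)\}$ ellipsoids, each lying almost entirely in one region. This is the same power of $\tau$ as in the entropy of convex bodies. Aggregating local linear fits over ellipsoids then gives the rate $(K/n)^{3/2}\log^3n$ for piecewise $C^2$ images on a randomly offset lattice. To our knowledge, no rate better than that for bounded area was known for this class.

Section 2 describes the model and the procedure, and Section 3 states the theorems. Section 4 applies them to specific edge structures, and Section 5 discusses limitations. The proofs are collected in the Supplemental Materials.

## 2 Methodology

We work in a fixed dimension $d\ge3$, since this shows what is special about $d=3$. The volume of a set $A$ is $|A|$, and $\mathcal H^{d-1}$ denotes surface measure.

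### 2.1 A measure of edge complexity

Let $\Omega=[0,1]^d$. An *edge set* is a countably $(d-1)$-rectifiable Borel set $S\subset\Omega$ of finite surface measure. It has a unit normal $\nu_x$ at almost every point, and $T_x=I-\nu_x\nu_x^T$ is the projection onto its tangent plane. The *total mean curvature* of $S$ is

$$\mathcal K(S)=\sup\Big\{\int_S \operatorname{tr}\big(T_x\,DY(x)\big)\,d\mathcal H^{d-1}(x):\ Y\in C^1_c(\mathbb R^d;\mathbb R^d),\ |Y|\le1\Big\}.\tag{1}$$

It satisfies $\mathcal K(rS)=r^{d-2}\mathcal K(S)$, and it is subadditive over sets that overlap in zero area.

Suppose that $d=3$ and that $S$ consists of finitely many $C^2$ faces joined along curves. The divergence theorem gives

$$\mathcal K(S)\le\int_{\text{faces}}|h|\,d\mathcal H^2+\int_{\text{curves}}\Big|\sum_F \mathbf n_F\Big|\,d\mathcal H^1.\tag{2}$$

Here $h$ is the sum of the principal curvatures, and the $\mathbf n_F$ are the outward unit conormals of the faces that end on the curve. Thus a ridge costs at most its length times its exterior angle, and a vertex costs nothing.

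### 2.2 The image model

A finite or countable Borel partition $\{\Lambda_l\}$ of $\Omega$ is *subordinate to* $S$ if $\partial\Lambda_l\subset S\cup\partial\Omega$ for all $l$. We consider images

$$f=\sum_l f_l\,1_{\Lambda_l},\tag{3}$$

where the partition is subordinate to an edge set $S$, and each $f_l:\Omega\to[0,1]$ is $C^2$ with first and second partial derivatives bounded by $B$. No lower bound on the jump sizes is imposed. Let $\mathcal F(K,B)$ be the class of such images with $\mathcal K(S)\le K$.

We observe

$$\xi_i=f(X_i)+\varepsilon_i,\qquad X_i=(i-V)/n,\qquad i\in\{1,\dots,n\}^d.\tag{4}$$

The offset $V$ is uniform on $[0,1]^d$ and need not be known. The errors are independent of each other and of $V$, and $\mathbb E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. With $N=n^d$, the risk of an estimator $(\widehat f_i)$ is

$$\mathrm{MISE}(\widehat f,f)=\frac1N\,\mathbb E\sum_i\big(\widehat f_i-f(X_i)\big)^2 .$$

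The offset expresses that the object is not aligned with the scanner to sub-pixel precision, and it cannot simply be dropped. If $V=0$, arbitrarily small smooth perturbations of a coordinate plane can change of order $n^{d-1}$ pixel values independently. The worst-case risk is then at least of order $n^{-1}$ even for one smooth edge.

### 2.3 The denoising procedure

A *window* is a set of pixels $\{i:q(i)\le0\}$, where $q$ is a polynomial of degree at most two. A *local fit* is a function $a(i)=b_0+b^Ti/n$, truncated to $[0,1]$, whose coefficients are multiples of $1/N$ in $[-N,N]$. Let $\mathcal P$ be the set of all pairs $(W,a)$ of a window and a local fit, and put $\beta=1/(4+2\sigma^2)$.

**Denoising Procedure**

- Give each pair in $\mathcal P$ the weight $w(W,a)=1$, and visit the pixels in any fixed order.
- At pixel $i$, set
$$\widehat f_i=\sum_{(W,a):\,i\in W}w(W,a)\,a(i)\Big/\sum_{(W,a):\,i\in W}w(W,a).$$
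- Multiply the weight of each pair with $i\in W$ by $\exp[\beta\{(\xi_i-\widehat f_i)^2-(\xi_i-a(i))^2\}]$, and move to the next pixel.

This is a form of the sleeping experts rule of Freund et al. (1997). Chatterjee and Goswami (2022) proved local oracle inequalities for such rules and applied them with rectangular windows. We claim no novelty for the rule. Our contribution is the proof that few ellipsoidal windows suffice.

### 2.4 Procedure parameters and cost

The only input besides the data is the noise bound $\sigma$. The windows correspond to faces of an arrangement of $N$ hyperplanes in the coefficient space of $q$. There are therefore polynomially many, and they can be listed in polynomial time (Edelsbrunner et al. 1986). For fixed $d$ we have $\log\#\mathcal P=O(\log n)$, and the procedure uses $N^{O(1)}$ real operations.

## 3 Some Statistical Properties

The first theorem is purely geometric.

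**Theorem 3.1.** Let $d\ge3$, $K\ge1$ and $0<\tau\le1/2$. Let $\{\Lambda_l\}$ be subordinate to an edge set $S$ with $\mathcal K(S)\le K$. Then there are ellipsoids $E_1,\dots,E_M$ centered in $\Omega$ and labels $l(1),\dots,l(M)$ such that

$$M\le C_d\,K^d\,\tau^{2-d}\log^{3d-4}(K/\tau)$$

and

$$\Big|\Omega\setminus\bigcup_jE_j\Big|\le\tau,\qquad \sum_j|E_j\setminus\Lambda_{l(j)}|\le\tau,\qquad\sum_j|E_j|(\operatorname{diam}E_j)^4\le\tau .$$

**Theorem 3.2.** Assume (3) and (4), with $d\ge3$ and $n\ge3$, and let $\widehat f$ be the estimator of Section 2.3. Let $Q\subset\Omega$ be a closed cube of side $r$, and let $K\ge1$ satisfy $\mathcal K(S\cap Q)\le Kr^{d-2}$. Then

$$\frac1{(nr)^d}\,\mathbb E\sum_{X_i\in Q}\big(\widehat f_i-f(X_i)\big)^2\le C\Big(\frac K{nr}\Big)^{d/(d-1)}\log^3n,$$

where $C$ depends only on $d$, $B$ and $\sigma$. In particular, $\mathrm{MISE}(\widehat f,f)\le C(K/n)^{d/(d-1)}\log^3n$ for every $f\in\mathcal F(K,B)$.

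**Theorem 3.3.** Let the errors be $N(0,\sigma^2)$ with $\sigma>0$. There is $c>0$, depending only on $d$ and $\sigma$, such that the following hold for every estimator $\widetilde f$, even one that is given $V$.

(i) If $d\ge3$, $n\ge4d^2$ and $1\le K\le n$, then
$$\sup_{f\in\mathcal F(K,B)}\mathrm{MISE}(\widetilde f,f)\ge c\,(K/n)^{d/(d-1)}.$$

(ii) If $d=3$ and $n\ge256$, then $\mathrm{MISE}(\widetilde f,f)\ge c\,n^{-3/2}$ for some image $f=1\{x_3\le b(x_1,x_2)\}$, where $b$ has first and second partial derivatives bounded by one.

Let $\mathcal A(K)$ be the class of Borel sets $A\subset\Omega$ such that $\partial A\subset S\cup\partial\Omega$ for some edge set with $\mathcal K(S)\le K$. Let $\mathcal N(\tau,K)$ be its covering number at radius $\tau$ for the distance $|A\triangle A'|$.

**Corollary 3.4.** For $d\ge3$, $K\ge1$ and $0<\tau\le c_d$,

$$c_d\,K^d\tau^{2-d}\le\log\mathcal N(\tau,K)\le C_d\,K^d\tau^{2-d}\log^{3d-3}(K/\tau).$$

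Theorems 3.2 and 3.3(i) determine the minimax risk under Gaussian noise up to a factor $\log^3n$. By Theorem 3.3(ii), for fixed $K$ the whole 3-D class is at most this factor harder than a single smooth surface. For $d\ge4$, the exponent $d/(d-1)$ is strictly smaller than the classical exponent $2d/(d+1)$, so singular structure has a polynomial cost. Corollary 3.4 shows the same transition. Its exponent $d-2$ equals the Dudley–Bronshtein exponent $(d-1)/2$ exactly when $d=3$.

## 4 Examples

The examples in this section are analytical, and $d=3$ throughout.

*Tips, pyramids and crossings.* Suppose that near an interior point $x_0$ the edge set is a cone with vertex $x_0$ over finitely many $C^2$ arcs of the unit sphere, which meet only at their endpoints. This includes the three templates of Mukherjee and Qiu (2011). It also includes pyramids, elliptical tips and crossings of several planes. Let $Q$ be a small cube of side $r$ centered at $x_0$. We have $|h(x)|=O(1/|x-x_0|)$, which is integrable on the cone. Applying (2) outside a shrinking neighborhood of $x_0$ and rescaling gives $\mathcal K(S\cap Q)\le Kr$, with $K$ independent of $r$. The mean squared error on $Q$ is therefore $O\{(nr)^{-3/2}\log^3n\}$. It tends to zero as soon as the side of $Q$, counted in pixels, grows faster than $\log^2n$.

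*Vessel networks.* A sphere of radius $R$ has $\mathcal K\le8\pi R$. A closed cylinder of radius $R$ and length $\ell$ has $\mathcal K\le2\pi\ell+8\pi R$. Take any finite family of these surfaces, overlapping in zero area, whose lengths and radii have a bounded sum. The MISE is $O(n^{-3/2}\log^3n)$, however many tubes there are, however thin they are, and at whatever angles they meet.

*Cellular structures.* Where three faces meet at $120^\circ$, the conormals in (2) cancel. For a foam with such junctions, $\mathcal K(S)$ is at most $\int|h|$ plus the total length of the face boundaries on $\partial\Omega$. The interior junctions contribute nothing.

## 5 Concluding Remarks

Total mean curvature gives a single measure of edge complexity, and it determines the minimax denoising rate in model (3)–(4) up to logarithms. Several questions remain. We do not know the correct power of the logarithm. The procedure runs in polynomial time, but the exponent is large and we have not tested it numerically, so a practical version would need a fast search over windows. Our guarantees concern global and local mean squared error, and do not assert recovery of the topology of the edge set. Finally, the regions' intensities are assumed to extend smoothly to all of $\Omega$, which excludes cracks that end inside a region.

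## Supplemental Materials: Proofs

The idea behind Theorem 3.1 is as follows. The Hessian of a convex function defines an ellipsoid at each point. Testing (1) with the gradient of that function shows that few of these ellipsoids can be substantially cut by $S$. Optimal transport supplies a convex function whose ellipsoids each contain little of the set that is still uncovered.

Three ingredients come from earlier work. Serre (2018) tests a positive tensor of controlled divergence against a Brenier map to bound its determinant. Hessians of log-Laplace transforms are used as slowly varying metrics in the entropic barrier of Bubeck and Eldan (2019). Our ellipsoids play the role of the Macbeath regions in the cap covering theorem for convex bodies (Bárány and Larman 1988).

In A.1–A.4, the constants $c$ and $C$ depend only on $d$. For positive definite matrices, $G\asymp G'$ means $cG\le G'\le CG$, and $\|v\|_G=(v^TGv)^{1/2}$. The dilate of an ellipsoid $E$ about its center by a factor $t$ is $tE$. The open unit ball is $\mathbb B$.

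### A.1 Preliminaries

Add $\mathbb R^d\setminus\Omega$ to the partition as one more region, and put $\mu=\mathcal H^{d-1}|_S+\mathcal H^{d-1}|_{\partial\Omega}$. The functional $Y\mapsto\int\operatorname{tr}(T\,DY)\,d\mu$ is represented by a vector measure supported in $\Omega$. Let $\kappa$ be its total variation measure. Since $K\ge1$, we have $\kappa(\mathbb R^d)\le CK$. Hence, for every $C^1$ field $Y$,

$$\int\operatorname{tr}(T\,DY)\,d\mu\le CK\sup_\Omega|Y|.\tag{5}$$

Taking $Y(x)=x$ gives $\mu(\mathbb R^d)\le CK$. We use four known results.

**(F1)** *Sobolev inequality* (Allard 1972, Section 7; see also Michael and Simon 1973). Since $\mu$ is rectifiable with multiplicity at least one, every nonnegative $u\in C^1_c(\mathbb R^d)$ satisfies
$$\Big(\int u^{\frac{d-1}{d-2}}d\mu\Big)^{\frac{d-2}{d-1}}\le C\int|T\nabla u|\,d\mu+C\int u\,d\kappa .$$

**(F2)** *Optimal transport* (Brenier 1991). Let $U\subset\Omega$ be Borel with $|U|>0$. There is a convex function $\psi$ on $\mathbb B$ whose gradient maps the uniform distribution on $\mathbb B$ to the uniform distribution on $U$. It is Lipschitz, because $U$ is bounded.

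**(F3)** *Log-concave densities* (Lovász and Vempala 2007, Theorem 5.14; Kim and Samworth 2016, Theorem 2). There is $c_0\in(0,1)$, depending only on $d$, such that every log-concave density $\varphi$ on $\mathbb R^d$ with mean zero and identity covariance satisfies
$$c_0\,1\{|z|\le c_0\}\le\varphi(z)\le c_0^{-1}e^{-2c_0|z|}.$$

**(F4)** *Sets of finite perimeter* (Ambrosio et al. 2000, Chapter 3). Each $\Lambda_l$ has finite perimeter, with normal $\pm\nu$ almost everywhere on its reduced boundary. A point lies on at most two reduced boundaries, so $\sum_l|D1_{\Lambda_l}|\le2\mu$. Also, every $v\in BV(\mathbb B)$ with mean $\bar v$ satisfies $\int_{\mathbb B}|v-\bar v|\le C|Dv|(\mathbb B)$.

Let $Z=y+P\mathbb B$, with $P$ symmetric and positive definite, and put $\alpha_l=|Z\cap\Lambda_l|/|Z|$. A change of variables in (F4) gives $\alpha_l(1-\alpha_l)|Z|\le C\int_Z|P\nu|\,d|D1_{\Lambda_l}|$. Since $\sum_l\alpha_l(1-\alpha_l)\ge1-\max_l\alpha_l$, summing over $l$ yields

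$$\min_l|Z\setminus\Lambda_l|\le C\int_Z|P\nu|\,d\mu.\tag{6}$$

Fix $\delta\in(0,1/2]$, which will be a small multiple of $\tau$. Define

$$L=\log\frac{eK}\delta,\qquad M_0=K^d\Big(\frac{L^3}\delta\Big)^{d-2},$$

$$s=\Big(\frac{\delta}{L^2M_0}\Big)^{1/d},\qquad\lambda_*=\Big(\frac{M_0^2}\delta\Big)^{1/d},\qquad\rho=M_0^{-1/d}.$$

Both $1/s$ and $\lambda_*$ lie in $[1,e^{CL}]$. Direct substitution gives

$$K\lambda_*Ls^{3-d}=M_0,\qquad Ks^{2-d}\le M_0,\qquad1\le\rho^{-2}\le\lambda_*,\qquad\rho^4\le\delta/L^3.\tag{7}$$

The second relation follows from the first, because $\lambda_*Ls=M_0^{1/d}L^{1-2/d}\ge1$. The last one uses $4(d-2)/d\ge1$.

### A.2 Ellipsoids from optimal transport

Given $U$ and $\psi$ as in (F2), and $\lambda\ge1$, define on $\mathbb R^d$

$$\Phi_\lambda(x)=\log\int_{\mathbb B}e^{\lambda(p^Tx-\psi(p))}\,dp,\qquad H_\lambda(x)=D^2\Phi_\lambda(x).$$

Put $D_\lambda(x)=\{y:\|y-x\|_{H_\lambda(x)}\le c_0\}$.

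**Lemma 1.** For all $x$ and all $\lambda\ge1$:

(a) $|\nabla\Phi_\lambda(x)|\le\lambda$ and $0<H_\lambda(x)\le\lambda^2I$;

(b) $H_{2\lambda}(x)\asymp H_\lambda(x)$, and $H_\lambda(y)\asymp H_\lambda(x)$ for $y\in D_\lambda(x)$;

(c) $|U\cap D_\lambda(x)|\le C(|U|\lambda^{-d})^{1/2}$.

*Proof.* Let $\pi_{\lambda,x}$ be the log-concave distribution on $\mathbb B$ with density proportional to $e^{\lambda(p^Tx-\psi(p))}$. Let $\bar p$ and $\Sigma$ be its mean and covariance. Then $\nabla\Phi_\lambda(x)=\lambda\bar p$ and $H_\lambda(x)=\lambda^2\Sigma$, which gives (a).

Write $p=\bar p+\Sigma^{1/2}z$, and let $\varphi$ be the density of $z$ under $\pi_{\lambda,x}$. In these coordinates, $\pi_{2\lambda,x}$ has density proportional to $\varphi^2$. The distribution $\pi_{\lambda,y}$ has density proportional to $\varphi(z)e^{v^Tz}$, where $v=\lambda\Sigma^{1/2}(y-x)$, and $|v|\le c_0$ for $y\in D_\lambda(x)$. By (F3), both functions lie between $c\,1\{|z|\le c_0\}$ and $Ce^{-c_0|z|}$. After normalization, both therefore have covariance $\asymp I$. This proves (b).

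For (c), suppose that $\nabla\psi(p)=y\in D_\lambda(x)$. By convexity, $p$ maximizes the density of $\pi_{\lambda,y}$. Its coordinate $z$ thus satisfies
$$c_0\le\varphi(0)\le\varphi(z)e^{v^Tz}\le Ce^{-c_0|z|},$$
so $|z|\le C$. All such $p$ lie in a set of volume $C(\det\Sigma)^{1/2}$, and (F2) gives
$$|U\cap D_\lambda(x)|\le C|U|(\det\Sigma)^{1/2}.$$
On the other hand,
$$|U\cap D_\lambda(x)|\le|D_\lambda(x)|\le C\lambda^{-d}(\det\Sigma)^{-1/2}.$$
Multiplying the two bounds proves (c). ∎

### A.3 A criterion for an ellipsoid to lie almost in one region

**Lemma 2.** There is $\eta>0$, depending only on $d$, with the following property. Let $E=\{y:\|y-x\|_G\le1\}$ have semi-axes $\ell_1\ge\dots\ge\ell_d$, with $\ell_{d-1}\ge s$. Suppose that

$$\mathcal I:=\int_{3E}\operatorname{tr}(T_yG)\,d\mu(y)\le\eta\,s^{d-3}/L\qquad\text{and}\qquad\kappa(3E)\le\eta\,s^{d-2}.\tag{8}$$

Then $|E\setminus\Lambda_l|\le s^d$ for some $l$.

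*Proof.* Let $\gamma\in(0,1)$ be a small constant, to be fixed in Step 2. We then choose $\eta\le\gamma$ depending on $\gamma$.

*Step 1: $\mu(2E)\le\gamma s^{d-1}$.* Suppose otherwise. Since $\mu(\mathbb R^d)s^{1-d}\le e^{CL}$, there is a positive integer $J\le C_\gamma L$ with $2^{J/4}\ge\mu(\mathbb R^d)/(\gamma s^{d-1})$. For $0\le j\le J$, put $E^j=(2+j/J)E$ and $m_j=\mu(E^j)$.

At most $J/4$ indices $j<J$ have $m_{j+1}>2m_j$. For at most $J/2$ indices, the shell $E^{j+1}\setminus E^j$ contributes more than $2\mathcal I/J$ to $\mathcal I$. Fix an index $j<J$ of neither kind.

Let $u(y)=\chi(\|y-x\|_G)$, where the smooth cutoff $\chi$ takes values in $[0,1]$, satisfies $|\chi'|\le2J$, and makes $u=1$ on $E^j$ and $u=0$ outside $E^{j+1}$. The gradient of $\|y-x\|_G$ is $G^{1/2}$ times a unit vector. Hence $|T\nabla u|\le2J\{\operatorname{tr}(TG)\}^{1/2}$ on the shell, and the Cauchy–Schwarz inequality gives
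$$\int|T\nabla u|\,d\mu\le2J(2m_j)^{1/2}(2\mathcal I/J)^{1/2}=4(Jm_j\mathcal I)^{1/2}.$$
Write $m_j=bs^{d-1}$, so that $b>\gamma$. Then (F1) and (8) give
$$b^{(d-2)/(d-1)}\le C\{(C_\gamma\eta b)^{1/2}+\eta\}.$$
Because $(d-2)/(d-1)\ge1/2$, this fails for every $b>\gamma$ once $\eta$ is small enough. This proves Step 1.

*Step 2: one region fills almost all of $E$.* Let $t=\min(\ell_d,s)$. Let $P$ have the same principal directions as $E$, with eigenvalues $s,\dots,s,t$, where $t$ belongs to the direction $e_d$ of the shortest axis. Then $Z_y=y+P\mathbb B\subset2E$ for every $y\in E$. We claim that

$$\int_{2E}|P\nu|\,d\mu\le2\gamma\,t\,s^{d-1}.\tag{9}$$

If $t=s$, this follows from Step 1. If $t=\ell_d$, note that the component of $\nu$ orthogonal to $e_d$ has length $|Te_d|$. Thus $|P\nu|\le t+s|Te_d|$, and also $|Te_d|^2\le t^2\operatorname{tr}(TG)$. The left side of (9) is therefore at most
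$$t\,\mu(2E)+st\{\mu(2E)\,\mathcal I\}^{1/2}\le2\gamma ts^{d-1}.$$

Now $|Z_y|=|\mathbb B|\,ts^{d-1}$. For small $\gamma$, (6) and (9) show that for each $y\in E$ some region fills at least $3/4$ of $Z_y$. Since $|Z_y\cap\Lambda_l|$ is continuous in $y$, the label of that region is locally constant. It is therefore a single label $l$ on the connected set $E$.

Cover $E$ by sets $Z_y$, $y\in E$, with overlap at most $C$, using a maximal separated set of centers in the norm $|P^{-1}\cdot|$. Summing (6) over this cover and using (9) gives $|E\setminus\Lambda_l|\le C\gamma s^d$. This is at most $s^d$ for small $\gamma$. ∎

### A.4 Proof of Theorem 3.1

Call an ellipsoid $E$ *good* if $|E\setminus\Lambda_l|\le s^d$ for some $l$. Fix a Borel set $U\subset\Omega$ with $|U|\ge\delta$. Steps 1–4 cover all but $C(\delta|U|)^{1/2}$ of $U$ by at most $CLM_0$ good ellipsoids.

*Step 1: a sequence of metrics.* Let $k_*=\lceil\log_2\lambda_*\rceil\le CL$. For $0\le k\le k_*$, put
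$$g_k(x)=9c_0^{-2}H_{2^k}(x)+\rho^{-2}I,\qquad G_k(x)=g_k(x)+\omega_k(x)I,$$
where $\omega_k(x)$ is the second largest eigenvalue of $g_k(x)$. Let $E_k(x)=\{y:\|y-x\|_{G_k(x)}\le1\}$. Then $3E_k(x)\subset D_{2^k}(x)$, and all semi-axes of $E_k(x)$ are at most $\rho$.

Eigenvalues are monotone in the matrix order, so Lemma 1 gives

$$G_0\asymp\rho^{-2}I,\qquad G_{k}(x)\asymp G_{k-1}(x),\qquad G_k(y)\asymp G_k(x)\ \text{ for }y\in3E_k(x).\tag{10}$$

The $d-1$ smallest eigenvalues of $G_k$ lie in $[\omega_k,2\omega_k]$. Hence the semi-axes of $E_k(x)$ satisfy

$$\ell_1\le\sqrt2\,\ell_{d-1}.\tag{11}$$

Every hyperplane through the origin contains a unit vector in the span of the top two eigenvectors of $g_k$. Therefore $\operatorname{tr}(Tg_k)\ge\omega_k$, and so $\operatorname{tr}(TG_k)\le d\operatorname{tr}(Tg_k)$. Moreover, $g_k=DY$ for $Y(x)=9c_0^{-2}\nabla\Phi_{2^k}(x)+\rho^{-2}x$. By (5), (7) and Lemma 1(a),

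$$\int\operatorname{tr}\big(T_yG_k(y)\big)\,d\mu(y)\le CK\lambda_*.\tag{12}$$

Finally, Lemma 1(c) and the definition of $\lambda_*$ give

$$|U\cap E_{k_*}(x)|\le C(\delta|U|)^{1/2}/M_0.\tag{13}$$

*Step 2: nets.* A *$k$-net* of a set $R\subset\Omega$ is obtained by choosing points $x_1,x_2,\dots\in R$, with $x_j\notin E_k(x_i)$ for $i<j$, until the sets $E_k(x_i)$ cover $R$. The process stops because $G_k$ is bounded. Nets have three properties.

- (N1) The sets $3E_k(x_i)$ have overlap at most $C$.
- (N2) For $k\ge1$, any ellipsoid $E_{k-1}(z)$ contains at most $C$ points of a $k$-net.
- (N3) A $0$-net has at most $C\rho^{-d}=CM_0$ points.

For (N1), consider the net points with $z\in3E_k(x_i)$. By (10), they satisfy $G_k(x_i)\asymp G_k(z)$. In the norm of $G_k(z)$ they are thus $c$-separated and within distance $C$ of $z$, so a volume comparison bounds their number. The same argument in the norm of $G_{k-1}(z)$ gives (N2), and in the Euclidean norm it gives (N3).

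*Step 3: few ellipsoids violate (8).* Call $x$ *$k$-heavy* if (8) fails for $E=E_k(x)$ and $G=G_k(x)$. Take a $k$-net of any set of $k$-heavy points. By (10), (N1) and (12), the quantities $\mathcal I$ at its points sum to at most $CK\lambda_*$. By (N1), the quantities $\kappa(3E)$ sum to at most $CK$. By (7), the number of points in the net is at most

$$C\big(K\lambda_*Ls^{3-d}+Ks^{2-d}\big)\le CM_0.\tag{14}$$

*Step 4: a stopping rule.* Put $R_0=U$. For $k=0,\dots,k_*$, split $R_k$ into three parts:

- $R_k'$ consists of the points $x$ for which $E_k(x)$ has $\ell_{d-1}<s$;
- $R_k''$ consists of the remaining points that are not $k$-heavy;
- $R_{k+1}$ consists of the remaining points that are $k$-heavy.

Every $k$-net of a subset of $R_k$ has at most $CM_0$ points. For $k=0$ this is (N3). For $k\ge1$, the points of $R_k$ are $(k-1)$-heavy, so by (14) they are covered by $CM_0$ ellipsoids $E_{k-1}(z)$, and (N2) applies.

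For each $k$, select the ellipsoids of a $k$-net of $R_k''$. They are good by Lemma 2, and there are at most $CLM_0$ of them in all. The part $U'$ of $U$ that they leave uncovered lies in $R_{k_*+1}\cup\bigcup_kR_k'$.

By (11), each $R_k'$ is covered by $CM_0$ ellipsoids of volume at most $Cs^d$. These sets contribute at most $CLM_0s^d\le C\delta$ to $|U'|$. The set $R_{k_*+1}\subset U$ consists of $k_*$-heavy points, so by (13) and (14) it contributes at most $C(\delta|U|)^{1/2}$. Since $|U|\ge\delta$, there is $C_1\ge1$ such that
$$|U'|\le C_1(\delta|U|)^{1/2}.$$

*Step 5: iteration.* Start from $U=\Omega$, and repeat Steps 1–4 with $U'$ in place of $U$ as long as $|U|\ge4C_1^2\delta$. Each round at least halves the uncovered volume, so there are at most $CL$ rounds. We obtain $M\le CL^2M_0$ good ellipsoids that cover all but $C\delta$ of $\Omega$. With their labels, they satisfy
$$\sum_j|E_j\setminus\Lambda_{l(j)}|\le Ms^d\le C\delta.$$
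They come from at most $CL^2$ nets, and by (N1) the ellipsoids of each net have total volume at most $C$. Hence (7) gives
$$\sum_j|E_j|(\operatorname{diam}E_j)^4\le CL^2\rho^4\le C\delta.$$
Discard the ellipsoids labeled by the exterior region. This uncovers at most $Ms^d\le C\delta$ more of $\Omega$. Since $L^2M_0=K^d\delta^{2-d}L^{3d-4}$, taking $\delta=\tau/C$ for a large $C$ completes the proof. ∎

### A.5 Proof of Theorem 3.2

Constants may now depend on $B$ and $\sigma$. The next lemma is a variant of the local oracle inequality of Chatterjee and Goswami (2022).

**Lemma 3.** Condition on $V$, and write $\theta_i=f(X_i)$. For every $(W,a)\in\mathcal P$,
$$\mathbb E\sum_{i\in W}(\widehat f_i-\theta_i)^2\le\sum_{i\in W}(a(i)-\theta_i)^2+\beta^{-1}\log\#\mathcal P.$$

*Proof.* Consider pixel $i$ and a pair with $i\in W$. Put $\Delta=a(i)-\widehat f_i$ and $z=2\beta(\theta_i-\widehat f_i)\Delta$. Both are determined by the earlier observations, and $|z|\le2\beta|\Delta|\le1/2$.

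The weight of the pair is multiplied by $\exp(z-\beta\Delta^2+2\beta\Delta\varepsilon_i)$. Since $\beta-2\beta^2\sigma^2=4\beta^2$, the conditional mean of this factor is at most
$$e^{z-4\beta^2\Delta^2}\le e^{z-z^2}\le1+z.$$
By the definition of $\widehat f_i$, the weighted sum of $z$ over the pairs with $i\in W$ is zero. The total weight is thus a supermartingale, and each final weight has mean at most $\#\mathcal P$.

The logarithm of the final weight of $(W,a)$ has mean
$$\beta\,\mathbb E\sum_{i\in W}\{(\widehat f_i-\theta_i)^2-(a(i)-\theta_i)^2\}.$$
Jensen's inequality finishes the proof. ∎

Because $V$ is uniform, every Borel set $A$ satisfies

$$\mathbb E\,\#\{i:X_i\in A\}=N|A\cap\Omega|.\tag{15}$$

Put $\tau=\{K/(nr)\}^{d/(d-1)}\log^3n$. Squared errors are at most one, so by (15) the theorem is trivial if $\tau>1/2$ or if $n$ is bounded. Otherwise $K\le n$ and $\tau\ge n^{-3/2}$, so $\log(K/\tau)\le C\log n$.

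Apply Theorem 3.1 to the partition $\{\Lambda_l\cap Q\}$, rescaled to the unit cube, and scale back. We obtain $M\le CK^d\tau^{2-d}\log^{3d-4}n$ ellipsoids centered in $Q$. The three quantities bounded in that theorem, with $Q$ in place of $\Omega$, are each at most $\tau r^d$.

Given $V$, the set $W_j=\{i:X_i\in E_j\}$ is a window. Take the first-order Taylor polynomial of $f_{l(j)}$ at the center of $E_j$, express it in terms of $i/n$, round its coefficients, and truncate it to $[0,1]$. For large $n$ this is a local fit $a_j$. It satisfies
$$|a_j(i)-\theta_i|\le C\{(\operatorname{diam}E_j)^2+1/N\}\qquad\text{if }X_i\in E_j\cap\Lambda_{l(j)},$$
and $|a_j(i)-\theta_i|\le1$ for all $i$.

Sum Lemma 3 over the pairs $(W_j,a_j)$. The overlap of the windows does no harm, since squared errors are nonnegative. Add one for each uncovered pixel of $Q$, and average over $V$ using (15). This gives
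$$\mathbb E\sum_{X_i\in Q}(\widehat f_i-\theta_i)^2\le C(nr)^d\tau+CM\log n.$$
By the choice of $\tau$,
$$M\log n\le CK^d\tau^{2-d}\log^{3d-3}n=C(nr)^d\tau,$$
and the theorem follows. ∎

### A.6 Proof of Theorem 3.3

Both parts use the same observation. If a quantity takes two fixed distinct values with equal probability and is observed once with $N(0,\sigma^2)$ noise, then its Bayes squared error is a positive constant.

(i) Divide $[0,R]^d$ into $k^d$ equal cells. Their walls form $d(k+1)$ flat faces, each with a boundary of $(d-2)$-dimensional measure $2(d-1)R^{d-2}$. The union $S$ of the walls therefore satisfies

$$\mathcal K(S)\le4d^2kR^{d-2}.\tag{16}$$

Take $k=\lfloor\{Kn^{d-2}/(4d^2)\}^{1/(d-1)}\rfloor$ and $R=k/n$. Then $1\le k\le n$ and $\mathcal K(S)\le K$. Almost surely, each cell contains exactly one pixel.

Color the cells as a checkerboard. Draw their intensities independently and uniformly, from $\{0,1/4\}$ on the black cells and from $\{3/4,1\}$ on the white cells. Give the rest of $\Omega$ intensity $1/2$. Every resulting image lies in $\mathcal F(K,B)$, and each cell intensity is observed once. The Bayes risk is thus at least $c(k/n)^d\ge c'(K/n)^{d/(d-1)}$.

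(ii) Let $m=\lceil n^{1/4}\rceil$, $r=m/(2n)$ and $b_0=1/4+x_1/m+x_2/m^2$. Choose $\lfloor1/r\rfloor^2$ disjoint open squares of side $r$ in $[0,1]^2$, with sides parallel to the axes. On each square, independently with probability $1/2$, add to $b_0$ a rescaled copy of a fixed nonnegative smooth bump, of height $c_1r^2$. For small $c_1$ the derivative bounds hold. Since $m^4\le16n$, the height is also less than $1/(nm^2)$.

Each lens between $b_0$ and a bump contains at most one pixel. Indeed, suppose that two pixels in one lens differ by $(i,j,k)/n$. Then $|i|,|j|<m/2$ and $|km^2-im-j|<1$. Hence $km^2-im-j=0$, which forces first $j=0$ and then $i=k=0$.

So, given $V$, the pixels in the lenses have independent fair binary values, each observed once. The lenses have total volume at least $cr^2\ge c'n^{-3/2}$, and (15) gives the result. ∎

### A.7 Proof of Corollary 3.4

Apply Theorem 3.1 with accuracy $\tau/6$ to the partition $\{A,\Omega\setminus A\}$. Within $\Omega$, the union of the ellipsoids labeled $A$ differs from $A$ by volume at most $\tau/3$.

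Ellipsoids form a Vapnik–Chervonenkis class. Their traces on $\Omega$ therefore have a $t$-net of size at most $(C/t)^C$ for the symmetric difference distance (Dudley 1978). Let $M$ be the bound in Theorem 3.1, and take $t=\tau/(6M)$. Unions of at most $M$ net elements approximate every set in $\mathcal A(K)$ to within $\tau/2$. The logarithm of the number of these unions is at most $CM\log(K/\tau)$. This proves the upper bound.

For the lower bound, use (16) with $R=(17\tau)^{1/d}$ and $k=\lfloor K/(4d^2R^{d-2})\rfloor$. For small $\tau$ we have $R\le1$ and $k\ge2$, and every union of cells belongs to $\mathcal A(K)$. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are at least $2^{k^d/8}$ unions of which any two differ in at least $k^d/8$ cells. Their mutual distances are at least $R^d/8>2\tau$. Since $k^d\ge cK^d\tau^{2-d}$, the lower bound follows. ∎
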